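\documentclass{article}
\usepackage[top=25mm,bottom=35mm,left=30mm,right=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exam}[thm]{Example}

\newcommand{\lR}{\mathbb{R}}
\newcommand{\lE}{\mathbb{E}}
\newcommand{\ee}{\varepsilon}
\newcommand{\pers}{{\rm pers}}
\newcommand{\diam}{{\rm diam}}
\newcommand{\dk}{d^{w_{\rm arc}}_{k_G}}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Stability of the persistence weighted Gaussian kernel without matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The persistence weighted Gaussian kernel (PWGK) turns the persistence diagram of a point set into a vector in a Hilbert space. Kusano, Fukumizu and Hiraoka proved that, for finite subsets of a compact set in $\lR^d$ and a weight of degree $p>d+1$, this vector is Lipschitz with respect to the Hausdorff distance. Their proof and its later variants rest on the bottleneck stability theorem. This paper gives a direct proof in which the two diagrams are never matched. We write the vector as an integral of persistent Betti numbers and compare these numbers by inclusions of unions of balls. The argument consists of two short lemmas and the fundamental theorem of calculus. It covers every real $p>d+1$ and gives an explicit constant.
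\end{abstract}

\section{Introduction}

{\em Topological data analysis} (TDA) describes data by their components, rings and cavities \cite{Ca09}. For a finite set $X\subset\lR^d$, the usual procedure is to grow a ball around each point and to follow the homology of the union as the radius increases. {\em Persistent homology} \cite{ELZ02} assigns a birth radius and a death radius to each feature, and these pairs, called {\em generators}, form the {\em persistence diagram} of $X$.

Most statistical methods expect vectors rather than diagrams. The {\em persistence weighted Gaussian kernel} (PWGK) of Kusano, Fukumizu and Hiraoka \cite{KFH16} supplies a vector by adding up Gaussians centered at the generators, with small weights on the short-lived ones. Their main theorem says that this vector is a Lipschitz function of $X$ in the Hausdorff distance. The essential point is that the constant does not depend on the number of data points, although the number of generators is unbounded.

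This paper gives a simpler proof of that theorem. The known proofs pair the generators of one diagram with those of the other, and the existence of a good pairing is the bottleneck stability theorem \cite{CEH07}. We observe that no pairing is needed. The PWGK vector is a linear function of the persistent Betti numbers, and these are ranks of linear maps, which can be compared directly. This route has three merits. (i) It uses no stability theorem for diagrams, and it does not reprove one along the way. (ii) It is self-contained: from persistence theory we take only the decomposition that defines the diagram. (iii) It gives a closed formula for the constant, which depends on the region containing the data only through its diameter.

Several earlier works are close to ours. The original proof was streamlined in \cite{KFH18}. The most relevant later work is by Divol and Polonik \cite{DP19}, who adapt it to general weights and Lipschitz feature maps; we compare the methods in Section \ref{subsec:comparison}. The bottleneck stability theorem itself has received simpler proofs \cite{BL15,ST21}. Integral estimates for persistent Betti numbers appear in \cite{ST20,WGFHM23}, and \cite[Lemma 6.5]{CC24} is an estimate for Euler characteristics of the same shape as our Lemma \ref{lem:betti}. All of these estimates start from a matching of diagrams.

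We also borrow three ideas. The count of long generators (Lemma \ref{lem:count}) and its proof by moving cycles onto a mesh are due to Cohen-Steiner, Edelsbrunner, Harer and Mileyko \cite{CEHM10}. The rank inequality \eqref{eq:rank} is the Quadrant Lemma, the elementary first step of \cite{CEH07}, and Bubenik \cite{Bu15} used this inequality directly for the sup-norm stability of persistence landscapes. The identity \eqref{eq:integral} is a two-variable form of the formula expressing the sum of lifetimes as an integral of Betti numbers (see \cite{HS17}). Our contribution is to show that these elementary facts already imply the Lipschitz bound for the PWGK.

Section \ref{sec:background} fixes the definitions. Section \ref{sec:main} states the theorem and discusses the method. The complete proof occupies Sections \ref{sec:count}--\ref{sec:proof} of the Supplementary material.

\section{Background}
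\label{sec:background}

We fix $d\geq1$, a degree $q\geq0$ and an arbitrary coefficient field. We write $H_q$ for reduced homology, with $H_q(\emptyset)=0$. As in \cite{KFH16}, this discards the one component that never dies. A homology class and its images under inclusions are denoted by the same symbol. We use the textbook fact that cellular and singular homology agree, compatibly with inclusions of subcomplexes \cite[Section 2.2]{Ha02}.

\subsection{Persistence diagram}

For a nonempty finite set $X\subset\lR^d$, let $X_r$ be the union of the closed Euclidean balls of radius $r$ centered at its points, with $X_r=\emptyset$ for $r<0$. The diagram is defined by the interval decomposition of persistent homology, which we state in terms of bases.

\begin{prop}[\cite{ZC05}]
\label{prop:basis}
There are finitely many pairs $b_i<d_i$ and classes $\alpha_i\in H_q(X_{b_i})$ such that, for every $r$, the $\alpha_i$ with $b_i\leq r<d_i$ form a basis of $H_q(X_r)$, and the $\alpha_i$ with $d_i\leq r$ vanish in $H_q(X_r)$.
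\end{prop}

The {\em persistence diagram} $D_q(X)$ is the multi-set of the {\em generators} $x_i=(b_i,d_i)$, and $\pers(x_i):=d_i-b_i$. If $\diam(X)\leq R$, then $X_r$ is star-shaped about any point of $X$ for $r\geq R$, and hence $0\leq b_i<d_i\leq R$.

We use two counting functions. For $s\leq t$, the {\em persistent Betti number} is
\[
\beta_X(s,t):={\rm rank}\bigl(H_q(X_s)\to H_q(X_t)\bigr)=\#\{i\mid b_i\leq s,\ t<d_i\},
\]
where the equality is read off from Proposition \ref{prop:basis}. For $u>0$, we set
\[
N_X(u):=\#\{i\mid d_i-b_i>u\}.
\]
The {\em Hausdorff distance} $d_H(X,Y)$ is the least $\ee\geq0$ with $X\subset Y_\ee$ and $Y\subset X_\ee$. For this $\ee$, we have $X_r\subset Y_{r+\ee}$ and $Y_r\subset X_{r+\ee}$ for all $r$.

\subsection{Persistence weighted Gaussian kernel}

Given $C,p,\sigma>0$, put $k_G(x,y)=e^{-\norm{x-y}^2/(2\sigma^2)}$ and
\[
w_{\rm arc}(x)=w(\pers(x)),\qquad w(u)=\arctan(Cu^p).
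\]
The PWGK represents a diagram $D$ by the vector $\sum_{x\in D}w_{\rm arc}(x)k_G(\cdot,x)$ in the reproducing kernel Hilbert space of $k_G$. The distance between the vectors of $D$ and $E$ is denoted by $\dk(D,E)$.

Let $z=(\xi,\eta)$ have independent $N(0,\sigma^{-2})$ coordinates. Then $k_G(x,y)=\lE\,e^{\sqrt{-1}z\cdot(x-y)}$, and expanding both squares gives
\begin{equation}
\label{eq:fourier}
\dk(D,E)^2=\lE\,\biggl|\sum_{x\in D}\varphi_z(x)-\sum_{y\in E}\varphi_z(y)\biggr|^2,
\qquad \varphi_z(x):=w_{\rm arc}(x)e^{\sqrt{-1}z\cdot x}.
\end{equation}
These Fourier features \cite{RR07} serve in \cite{KFH16} for computation. Here they let us work with scalar functions.

\section{Stability through persistent Betti numbers}
\label{sec:main}

\subsection{Stability with respect to {\boldmath $\dk$}}

The following is \cite[Theorem 3.2]{KFH16}, with the constant made explicit.

\begin{thm}
\label{thm:main}
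Suppose that $M\subset\lR^d$ is compact and $p>d+1$, and take $R>0$ with $\diam(M)\leq R$. Then all nonempty finite sets $X,Y\subset M$ satisfy
\[
\dk(D_q(X),D_q(Y))\leq L\,d_H(X,Y),\qquad
L=\frac{4(9\sqrt d)^d\,C R^{p-1}}{p-d-1}\Bigl(p+\frac R\sigma\Bigr)^2 .
\]
\end{thm}

The idea is as follows. The sum of $\varphi_z$ over $D_q(X)$ equals the integral of $\beta_X$ against $-\partial_s\partial_t\varphi_z$. On the line $t=s+u$, this derivative is $O(u^{p-2})$. On the same line only $O(u^{-d})$ generators are counted (Lemma \ref{lem:count}), and so the integral of $\abs{\beta_X-\beta_Y}$ along it is $O(u^{-d}d_H(X,Y))$ (Lemma \ref{lem:betti}). What remains is $\int_0^Ru^{p-2-d}\,du$, which is finite exactly when $p>d+1$.

\subsection{Comparison to the proofs by matchings}
\label{subsec:comparison}

The proofs in \cite{KFH16,KFH18,DP19} have three parts: (a) the bottleneck stability theorem, which provides a matching that moves each generator by at most $d_H(X,Y)$; (b) a count of long generators, converted into bounds on total persistence \cite{CEHM10}; (c) an estimate of the change of the vector along the matching.

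Part (a) is the deep one. The original proof passes from the rank inequality to a box inequality, then to a matching for very close filtrations, and finally to the general case by interpolation \cite{CEH07}. The proof in \cite{BL15} develops matchings induced by morphisms of persistence modules. The elementary proof in \cite{ST21} interpolates between two filtrations of one finite complex and follows the pairing of simplices as their order changes.

We replace all of (a) by Lemma \ref{lem:betti}, whose only algebraic input is that a composition of linear maps has rank at most that of each factor. From (b) we keep the count, which we prove in full, and we need no total persistence. In place of (c) we compute one mixed derivative, and generators matched to the diagonal no longer arise as a separate case. The method does need this second derivative, so it does not cover the merely Lipschitz feature maps of \cite{DP19}. For the PWGK this costs nothing, because $p>d+1\geq2$.

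\section{Conclusion}

We have derived the stability of the PWGK from inclusions of unions of balls and a count of grid cells, without constructing a correspondence between generators. The Gaussian and the arctangent enter only in the last step, so the same argument applies to other smooth summaries that vanish fast enough at the diagonal (Theorem \ref{thm:general}).

\newpage
\section*{Supplementary Material}

Sections \ref{sec:count} and \ref{sec:betti} prove the two lemmas, and Section \ref{sec:proof} deduces Theorem \ref{thm:main} from them. In these sections $M,R,X,Y$ and $p$ are as in that theorem. Section \ref{sec:relative} discusses a variant of the ball model and is not needed for the proof.

\appendix

\section{Number of long generators}
\label{sec:count}

\begin{lem}[cf.\ \cite{CEHM10}]
\label{lem:count}
For $0<u\leq R$, we have $N_X(u)\leq A(R/u)^d$, where $A=(9\sqrt d)^d$.
\end{lem}

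\begin{proof}
Take a cube of side $3R$ containing $X_R$, and cut it into $n^d$ equal closed cubes, where $n=\lceil3\sqrt dR/u\rceil$. These have diameter at most $u$, and the grid has $(2n+1)^d\leq A(R/u)^d$ cells in total. For $r\leq R$, let $Q_r$ be the union of the small cubes that meet $X_r$. The subcomplexes $Q_r$ increase with $r$, and
\[
X_r\subset Q_r\subset X_{r+u}.
\]
For each $i$ with $d_i-b_i>u$, choose a cellular cycle $c_i$ representing $\alpha_i$ in $Q_{b_i}$. It suffices to show that the $c_i$ are linearly independent as chains of the grid.

Suppose that $\sum_{i\in J}a_ic_i=0$ with $J\neq\emptyset$ and all $a_i\neq0$, and take $j\in J$ with $b_j$ largest. Then $\sum_{i\in J}a_i\alpha_i=0$ in $H_q(Q_{b_j})$, and hence in $H_q(X_{b_j+u})$. By Proposition \ref{prop:basis}, those $\alpha_i$ that are nonzero in the latter space are linearly independent. The class $\alpha_j$ is among them because $b_j+u<d_j$. Thus $a_j=0$, a contradiction.
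\end{proof}

\section{Persistent Betti numbers}
\label{sec:betti}

\begin{lem}
\label{lem:betti}
Let $\ee=d_H(X,Y)$. For every $u>0$,
\[
\int_{\lR}\abs{\beta_X(s,s+u)-\beta_Y(s,s+u)}ds\leq2\ee\bigl(N_X(u)+N_Y(u)\bigr).
\]
\end{lem}

\begin{proof}
Write $t=s+u$. Since $X_{s-\ee}\subset Y_s\subset Y_t\subset X_{t+\ee}$, the map $H_q(X_{s-\ee})\to H_q(X_{t+\ee})$ factors through $H_q(Y_s)\to H_q(Y_t)$. Therefore
\begin{equation}
\label{eq:rank}
\beta_X(s-\ee,t+\ee)\leq\beta_Y(s,t),
\end{equation}
and the positive part of $\beta_X(s,t)-\beta_Y(s,t)$ is at most
\[
\beta_X(s,t)-\beta_X(s-\ee,t+\ee)=\#\bigl\{i\bigm| s\in[b_i,\,d_i-u)\setminus[b_i+\ee,\,d_i-u-\ee)\bigr\}.
\]
Here $[a,b)=\emptyset$ if $b\leq a$. Each set difference has length at most $2\ee$, and it is empty unless $d_i-b_i>u$. Hence the integral of the positive part over $s$ is at most $2\ee N_X(u)$. Exchange $X$ and $Y$, and add the two bounds.
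\end{proof}

\section{Proof of Theorem \ref{thm:main} and its generalization}
\label{sec:proof}

We first treat a general test function.

\begin{thm}
\label{thm:general}
Let $\varphi$ be a complex-valued $C^2$ function on the half-plane $\{(s,t)\mid s\leq t\}$. Assume that $\varphi=\partial_t\varphi=0$ on the diagonal, and that $\abs{\partial_s\partial_t\varphi(s,t)}\leq K(t-s)^{p-2}$ for $0<t-s\leq R$. Then
\[
\biggl|\sum_{x\in D_q(X)}\varphi(x)-\sum_{y\in D_q(Y)}\varphi(y)\biggr|\leq\frac{4AR^{p-1}}{p-d-1}\,K\,d_H(X,Y).
\]
\end{thm}

\begin{proof}
By the conditions on the diagonal,
\[
\varphi(b_i,d_i)=\int_{b_i}^{d_i}\partial_t\varphi(b_i,t)\,dt=-\int_{b_i}^{d_i}\!\!\int_{b_i}^{t}\partial_s\partial_t\varphi(s,t)\,ds\,dt .
\]
A point $(s,t)$ lies in exactly $\beta_X(s,t)$ of the triangles $\{b_i\leq s\leq t<d_i\}$, so summing over $i$ gives
\begin{equation}
\label{eq:integral}
\sum_{x\in D_q(X)}\varphi(x)=-\iint_{s\leq t}\beta_X(s,t)\,\partial_s\partial_t\varphi(s,t)\,ds\,dt .
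\end{equation}
Subtract the same identity for $Y$ and put $t=s+u$. Both Betti numbers vanish for $u>R$. By Lemmas \ref{lem:betti} and \ref{lem:count}, the modulus of the difference is at most
\[
\int_0^RKu^{p-2}\int_{\lR}\abs{\beta_X(s,s+u)-\beta_Y(s,s+u)}ds\,du
\leq4AR^dK\,d_H(X,Y)\int_0^Ru^{p-2-d}\,du .
\]
The last integral equals $R^{p-d-1}/(p-d-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With $v=Cu^p$, we have
\[
w'(u)=\frac{Cpu^{p-1}}{1+v^2},\qquad
w''(u)=Cpu^{p-2}\Bigl(\frac{p-1}{1+v^2}-\frac{2pv^2}{(1+v^2)^2}\Bigr),
\]
and both fractions in the parentheses lie in $[0,p]$. As $p>2$, the function $w$ is $C^2$ on $[0,\infty)$, with
\[
\abs{w}\leq Cu^p,\qquad\abs{w'}\leq Cpu^{p-1},\qquad\abs{w''}\leq Cp^2u^{p-2}.
\]
Thus $\varphi_z(s,t)=w(t-s)e^{\sqrt{-1}(\xi s+\eta t)}$ and $\partial_t\varphi_z$ vanish on the diagonal. For $u=t-s\in(0,R]$,
\[
\abs{\partial_s\partial_t\varphi_z}=\abs{w''(u)+\sqrt{-1}(\eta-\xi)w'(u)+\xi\eta\,w(u)}\leq K_zu^{p-2},
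\]
where $K_z:=C(p+R\abs\xi)(p+R\abs\eta)$. Since $\xi$ and $\eta$ are independent with second moment $\sigma^{-2}$, we have $(\lE K_z^2)^{1/2}\leq C(p+R/\sigma)^2$. Applying Theorem \ref{thm:general} to each $\varphi_z$ in \eqref{eq:fourier} gives the stated bound.
\end{proof}

\section{Balls taken inside $M$}
\label{sec:relative}

The ball model is introduced in \cite{KFH16} for a general metric space, so one may also consider the filtration $X_r\cap M$, assumed tame so that it has a finite diagram. In this setting the total persistence bound of \cite{KFH16} rests on the following property: for some constant $A$ and every $0<u\leq R$, the space $M$ has a triangulation with at most $A(R/u)^d$ simplices, each of diameter at most $u$.

Under this property our proof applies, with this $A$ in place of $(9\sqrt d)^d$. In Lemma \ref{lem:count}, use the triangulation instead of the grid. In Proposition \ref{prop:basis} and in the definition of $\beta_X$, use the kernel of $H_q(X_r\cap M)\to H_q(M)$, which removes the generators that never die, if there are any. Inclusions respect these kernels, and the kernels vanish for $r\geq R$, so Sections \ref{sec:betti} and \ref{sec:proof} are unchanged.

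For this variant, unlike for Euclidean balls, some condition on $M$ beyond compactness is necessary.

\begin{exam}
{\rm
Let $M\subset\lR^2$ consist of $m_n$ segments of length $4^{-n}$ for each $n\geq1$, all issuing from the origin with distinct polar angles in $[0,1/10]$. This set is compact. Let $\bm x$ be the tip of a segment of length $\rho=4^{-n}$, and put $X=\{\bm0,\bm x\}$ and $Y=\{\bm0\}$. Then $d_H(X,Y)<1$ and $D_0(Y)$ is empty.

Along a ray making an angle $\theta$ with $\bm x$, the distance to $X$ rises from $0$ to $\rho/(2\cos\theta)$, falls to $\rho\sin\theta$ at distance $\rho\cos\theta$ from the origin, and then rises again. Hence each of the finitely many segments of length at least $\rho$ gives one generator $(\rho\sin\theta,\rho/(2\cos\theta))$ of $D_0(X)$, with persistence greater than $\rho/3$, and the shorter segments give none. Since $k_G>0$, we obtain $\dk(D_0(X),D_0(Y))^2\geq m_nw(4^{-n}/3)^2$. This is unbounded if $m_n$ grows fast enough.
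}
\end{exam}

\end{document}
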